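# How Slowly Must a Graph Evolve? A Square-Root Law for Dynamic Graph Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for dynamic transfer learning on graphs measure domain evolution by a Wasserstein discrepancy between Weisfeiler-Lehman (WL) representations, averaged over infinitely many depths. However, a changed edge eventually affects every node of its component, so it is unclear whether a slowly changing graph has small discrepancy. We ask: *how many edges of an $n$-node graph can change before the discrepancy stops being small?* For a random regular graph with one random bit per node, in the worst case over nonexpansive encoders, the answer is $\sqrt n$. Simultaneously for all bounded-degree updates, $k$ irredundant edits produce discrepancy $\Theta(\min\{1,k/\sqrt n\})$. We also determine the order at every finite depth beyond $C\log\log n$. The square root comes from a result of independent interest: the fastest Markovian coupling of two random walks on a random regular graph takes time $\Theta(\sqrt n)$, although the walk mixes in time $\Theta(\log n)$ and independent walks meet in time $\Theta(n)$.

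## 1. Introduction

Knowledge can be carried between snapshots of a graph when the node representations have similar distributions. Wu et al. (2023) quantify this similarity by the graph subtree discrepancy $d_{\rm GSD}$. Wang et al. (2024) use it to define a dynamic Wasserstein distance $\tilde W_p$, and their generalization bound over $T$ timestamps contains the term $\frac{3T}{2}\tilde W_p$.

Such a bound is informative only if consecutive snapshots have small discrepancy. What one observes, however, is a list of inserted and deleted edges. Tracking $k$ edits layer by layer gives a bound of order $km/n$ at depth $m$, which says nothing as $m\to\infty$. We therefore seek the exchange rate between edits and discrepancy. There are three challenges.

*C1. Unbounded Depth:* For how many layers can the effect of an edit accumulate?

*C2. Weak Features:* Can message passing keep nodes apart for that long when each carries only one bit?

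*C3. Arbitrary Updates:* Can edits be hidden, for example by preserving all degrees or by cancelling one another?

In this paper, we resolve all three on random regular graphs, up to constant factors. Edits accumulate for $\Theta(\sqrt n)$ layers, one bit is enough, and the only way to hide edits is to rename nodes. In particular, changing an $n^{-1/2}$ fraction of the edges already gives discrepancy of the largest possible order.

## 2. Preliminary

Table 1 collects the notation. A *snapshot* $\mathcal G=(V,E,x)$ is a simple graph without isolated nodes, with features $x\in[0,1]^V$.

| Symbol | Description |
|---|---|
| $n,\ d,\ \Delta$ | number of nodes, degree of $\mathcal G$, degree bound for $\mathcal G'$ |
| $\nu_v$ | uniform distribution on the neighbors of $v$ |
| $P$ | lazy walk, $P(v,\cdot)=\frac12\delta_v+\frac12\nu_v$ |
| $k$ | size of the symmetric difference $E\triangle E'$ |
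| $k^*$ | minimum of $k$ over renamings of the nodes of $\mathcal G'$ |
| $W_p$ | $p$-Wasserstein distance |

*Table 1. Notation.*

**Graph Discrepancy.** An encoder $f$ starts from $f_0(v)=x_v$ and computes $f_{m+1}(v)=\phi_m(f_m(v),f_m\nu_v)$. Here $f_m$ takes values in a normed space and $f_m\nu_v$ is the pushforward of $\nu_v$. Let $\mathcal G^m$ be the distribution of $f_m$ at a uniform node. Then
$$d_{\rm GSD}(\mathcal G,\mathcal G')=\lim_{M\to\infty}\frac1{M+1}\sum_{m=0}^M W_p(\mathcal G^m,\mathcal G'^m),$$
where we take the upper limit if necessary. Omitting its Lipschitz prefactor, $\tilde W_p$ is the largest discrepancy between consecutive source snapshots, consecutive target snapshots, or the two initial snapshots.

**Markovian Coupling.** A process $(X_t,Y_t)$ adapted to a filtration is a *Markovian* (or co-adapted) coupling if, given the past, each coordinate takes a step of $P$. It is *synchronous* if the two walkers hold at the same times.

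**Problem definition.** The *random snapshot* is a uniformly random $d$-regular graph on $n$ nodes, with independent fair bits as features. We fix $3\le d\le\Delta$ and let $n\to\infty$ with $dn$ even. The constants $c,C>0$ depend only on $d,\Delta$ and may change between lines. "With high probability" means with probability tending to one.

**Problem 1 (Discrepancy of an Evolving Graph).**
**Given:** (i) the random snapshot $\mathcal G=(V,E,x)$, and (ii) any snapshot $\mathcal G'=(V,E',x')$ of maximum degree at most $\Delta$, chosen after seeing $\mathcal G$.
**Find:** the order of their discrepancy in terms of the number of edits.

An update is *irredundant* if $k=k^*$. Updates that only insert or only delete edges are irredundant, and every $\mathcal G'$ has a naming that makes the update irredundant.

## 3. Model

We first state the square-root law and then describe the two modules of its proof.

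### 3.1 Theoretical Analysis

Rescaling an encoder rescales its discrepancy, so a normalization is needed. Section 4 explains why the Lipschitz constant should be one.

**Definition 1 (Nonexpansive Encoder).** An encoder is nonexpansive if every layer satisfies
$$\|\phi_m(z,\mu)-\phi_m(z',\mu')\|\le\tfrac12\|z-z'\|+\tfrac12W_1(\mu,\mu').$$

This includes mean-aggregation layers built from 1-Lipschitz maps $a_m,b_m,\chi_m$:
$$f_{m+1}(v)=\chi_m\Big(\tfrac12a_m(f_m(v))+\tfrac12\,\mathbb E_{w\sim\nu_v}b_m(f_m(w))\Big).\tag{1}$$

**Definition 2 (Subtree Metric).** On the disjoint union of the snapshots, let $\rho_0(u,v)=|x_u-x_v|$ and $\rho_{m+1}=\mathcal T\rho_m$, where
$$\mathcal Tg(u,v)=\tfrac12g(u,v)+\tfrac12\min_{\pi}\int g\,d\pi$$
and $\pi$ ranges over couplings of $\nu_u$ and $\nu_v$. Let $D_m(\mathcal G,\mathcal G')$ be the optimal transport cost, for $\rho_m$, between the uniform distributions on the two node sets.

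This is the WL distance of Chen et al. (2022), modified to keep the root separate from its neighbors. The next lemma adapts its known connection with message passing (Chen et al., 2023).

**Lemma 1 (Extremal Encoder).** *Every nonexpansive encoder satisfies $\|f_m(u)-f_m(v)\|\le\rho_m(u,v)$. For any finite family of snapshots, an encoder of the form (1), with ReLU networks and $\ell_\infty$ norms, attains equality for all $m,u,v$.*

Thus $D_m$ is exactly the worst-case $W_1$ discrepancy at depth $m$. Edits add to it only while the nodes remain distinguishable.

**Lemma 2 (Accumulation of Edits).** *Every nonexpansive encoder satisfies*
$$W_1(\mathcal G^m,\mathcal G'^m)\le\frac\Delta n\Big(\|x-x'\|_1+k\sum_{t<m}\operatorname{diam}f_t(\mathcal G)\Big).$$

Our main result evaluates this sum in the worst case and gives a matching lower bound.

**Theorem 1 (Square-Root Law).** *With high probability, the following holds for every $\mathcal G'$ in Problem 1 and every $m\ge C\log\log n$:*
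$$c\min\Big\{1,\frac{k^*\min(m,\sqrt n)}n\Big\}\le D_m(\mathcal G,\mathcal G')\le C\min\Big\{1,\frac{k\min(m,\sqrt n)}n\Big\}+\frac{C\|x-x'\|_1}n .$$
*Moreover, $D_m$ converges as $m\to\infty$. For an irredundant update with $x'=x$,*
$$\max_{f\ \rm nonexpansive}d_{\rm GSD}(\mathcal G,\mathcal G')=\Theta\Big(\min\Big\{1,\frac k{\sqrt n}\Big\}\Big).$$
*The last statement holds for $p=1$, and for every $p\ge1$ if $\mathcal G'$ is connected.*

**Corollary 1 (Dynamic Wasserstein Distance).** *With high probability, the following holds. Let source and target both start at $\mathcal G$ and grow for at most $T$ steps by arbitrary edge insertions, with fixed features and degrees at most $\Delta$. Let $K$ be the larger of their total numbers of insertions. Then, for every $p\ge1$,*
$$\frac cT\min\{1,K/\sqrt n\}\le\max_{f\ \rm nonexpansive}\tilde W_p\le C\min\{1,K/\sqrt n\}.$$

*Proof.* All results of Section 3 are proved in Appendix A. ∎

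**Remarks:**

- The perturbation bounds of Gama et al. (2020) and Chuang and Jegelka (2022), for their respective architectures, grow with depth. Theorem 1 is uniform in depth and shows where linear growth ends.
- The lower bound concerns all updates at once. Below the threshold, the limiting discrepancy from $\mathcal G$ certifies that $\mathcal G'$ is within $O(\sqrt n\,\lim_m D_m)$ edits of a copy of $\mathcal G$.
- In Corollary 1 with $T$ fixed, the term $T\tilde W_p$ tends to zero uniformly over nonexpansive encoders if and only if $K=o(\sqrt n)$.

### 3.2 Proof Framework

**M1. Measuring Smoothing Time via Markovian Coupling.** By backward induction,
$$\mathcal T^mg(u,v)=\min\mathbb E\,g(X_m,Y_m),\tag{2}$$
where the minimum is over synchronous Markovian couplings started at $(u,v)$. So C1 is a question about the meeting time $\tau=\min\{t:X_t=Y_t\}$.

**Theorem 2 (Optimal Coupling Time).** *With high probability, a random $d$-regular graph has both of the following properties.*

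*(a) From every starting pair, some synchronous Markovian coupling has $\mathbb E\tau\le C\sqrt n$.*

*(b) From every pair of distinct nodes, every Markovian coupling has $\Pr(\tau>c\sqrt n)\ge c$.*

For (a), the walkers try to approach each other along a path of length about $\log_{d-1}n$. Each must cover half of it, which succeeds with probability of order $n^{-1/2}$. The work is to show that a failed attempt costs only constant time on average. For (b), we mark the midpoint of every short route as it appears. We then show that no strategy can find routes at more than a constant average rate.

**M2. Detecting Edits via Separation and Rigidity.** The next two lemmas address C2 and C3.

**Lemma 3 (One Bit Separates All Nodes).** *There are constants $\delta,c_*>0$ and a depth $t_0=O(\log\log n)$ such that, with high probability, $\rho_t(u,v)\ge\delta$ for all distinct nodes $u,v$ of $\mathcal G$ and all $t_0\le t\le c_*\sqrt n$.*

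A node of $\mathcal G'$ that is close to a node of $\mathcal G$ therefore identifies that node, and their neighborhoods must correspond. Expansion turns these local correspondences into a global one.

**Lemma 4 (Rigidity).** *Let $\mathcal G$ be $d$-regular with edge expansion at least $h>0$. Let $\psi$ map the nodes of $\mathcal G'$ to those of $\mathcal G$. Suppose that $\psi\nu_y=\nu_{\psi(y)}$ for all $y$ in a set $A$ with $|A|\ge n/2$. If $b$ edges of $\mathcal G'$ leave $A$, then $n-|A|\le Cb$ and $k^*\le Cb$, where $C=C(d,\Delta,h)$.*

An energy inequality then shows that each of the first $\Theta(\sqrt n)$ layers contributes order $k^*/n$ on average.

## 4. Ablation Study

We vary the hypotheses of Theorem 1 one at a time.

**(1) Features.** With constant features, all snapshots have discrepancy zero. Some information in the features is necessary.

**(2) Irredundancy.** Exchanging the names of two nodes with equal features typically gives $k>0$, while $D_m=0$. The lower bound cannot use $k$ in place of $k^*$.

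**(3) Lipschitz constant.** Multiplying the right side of Definition 1 by $\theta$ changes the worst case to $\theta^mD_m$. For $\theta<1$, $d_{\rm GSD}$ vanishes identically. For $\theta>1$, Theorem 1 shows that one inserted edge can make it infinite.

**(4) Norm.** If the maps in (1) are 1-Lipschitz for *Euclidean* norms and $x'=x$, then with high probability the $W_1$ discrepancy is $O(k\log n/n)$ at every depth. To see this, note that the standard deviation of $f_t$ over the nodes is a seminorm that 1-Lipschitz maps do not increase. Neighbor averaging contracts it by the factor $\lambda<1$ of (P1) below. Hence $\operatorname{diam}f_t(\mathcal G)\le\min\{1,2\sqrt n(\frac{1+\lambda}2)^t\}$, and Lemma 2 applies. So this restricted class tolerates $o(n/\log n)$ edits, whereas the full class tolerates only $o(\sqrt n)$.

## 5. Related Work

**Graph distances and stability.** Chen et al. (2022; 2023) introduced the WL distance and described it through Markovian couplings. Brugère et al. (2024) studied its convergence with depth, at a rate that depends on the chains. Böker et al. (2023) related WL metrics to network outputs. Zhang et al. (2026) gave conditions for robustness to edits in terms of a margin between node representations. Lemma 3 provides such a margin for the extremal encoder. Lemma 2 follows the pattern of perturbation bounds for Markov chains (Mitrophanov, 2005), and the spectral argument in Section 4 follows Oono and Suzuki (2020). We know of no earlier matching bounds between edit distance and infinite-depth WL discrepancy.

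**Couplings.** Markovian couplings can be slower than mixing (Burdzy and Kendall, 2000; Kumar and Ramesh, 2001), and optimal ones are known in symmetric examples such as the hypercube (Connor and Jacka, 2008). On random regular graphs, mixing takes logarithmic time (Lubetzky and Sly, 2010) and independent walks meet in linear time (Cooper et al., 2009). To our knowledge, the optimal Markovian time had not been determined. The recursion $\mathcal T$ is an instance of Vershik's iterated Kantorovich metric. Its failure to degenerate for walks in random scenery on infinite groups is a known phenomenon (Heicklen and Hoffman, 1998; Vershik and Gorbulsky, 2007), of which Lemma 3 is a finite, quantitative counterpart.

## 6. Conclusion

A random regular graph stays close to its successor, for all nonexpansive encoders, precisely when it undergoes $o(\sqrt n)$ irredundant edits. The threshold is set by the optimal Markovian coupling time. Our extremal encoder depends on the snapshots and has width polynomial in $n$. The threshold for encoders of small width, and for other sparse graph models, remains open.

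## References

- Böker, J., Levie, R., Huang, N., Villar, S., and Morris, C. Fine-grained expressivity of graph neural networks. *NeurIPS*, 2023.
- Brugère, T., Wan, Z., and Wang, Y. Distances for Markov chains, and their differentiation. *ALT*, 2024.
- Burdzy, K. and Kendall, W. Efficient Markovian couplings: examples and counterexamples. *Ann. Appl. Probab.*, 2000.
- Chen, S., Lim, S., Mémoli, F., Wan, Z., and Wang, Y. Weisfeiler-Lehman meets Gromov-Wasserstein. *ICML*, 2022.
- Chen, S., Lim, S., Mémoli, F., Wan, Z., and Wang, Y. The Weisfeiler-Lehman distance: reinterpretation and connection with GNNs. arXiv:2302.00713, 2023.
- Chuang, C.-Y. and Jegelka, S. Tree mover's distance: bridging graph metrics and stability of graph neural networks. *NeurIPS*, 2022.
- Connor, S. and Jacka, S. Optimal co-adapted coupling for the symmetric random walk on the hypercube. *J. Appl. Probab.*, 2008.
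- Cooper, C., Frieze, A., and Radzik, T. Multiple random walks in random regular graphs. *SIAM J. Discrete Math.*, 2009.
- Erdős, P. On a lemma of Littlewood and Offord. *Bull. AMS*, 1945.
- Friedman, J. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. AMS*, 2008.
- Gama, F., Bruna, J., and Ribeiro, A. Stability properties of graph neural networks. *IEEE Trans. Signal Process.*, 2020.
- Heicklen, D. and Hoffman, C. $[T,T^{-1}]$ is not standard. *Ergodic Theory Dynam. Systems*, 1998.
- Kumar, V. S. A. and Ramesh, H. Coupling vs. conductance for the Jerrum–Sinclair chain. *Random Struct. Algorithms*, 2001.
- Lubetzky, E. and Sly, A. Cutoff phenomena for random walks on random regular graphs. *Duke Math. J.*, 2010.
- Mitrophanov, A. Sensitivity and convergence of uniformly ergodic Markov chains. *J. Appl. Probab.*, 2005.
- Oono, K. and Suzuki, T. Graph neural networks exponentially lose expressive power for node classification. *ICLR*, 2020.
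- Vershik, A. and Gorbulsky, A. Scaled entropy of filtrations of σ-fields. arXiv:0706.2758, 2007.
- Wang, H., Mao, Y., Yan, Y., et al. EvoluNet: advancing dynamic non-IID transfer learning on graphs. *ICML*, 2024.
- Wormald, N. Models of random regular graphs. *Surveys in Combinatorics*, 1999.
- Wu, J., He, J., and Ainsworth, E. Non-IID transfer learning on graphs. *AAAI*, 2023.
- Zhang, N., Cucuringu, M., and Dong, X. Noisy isomorphism: robust expressivity of graph neural networks. arXiv:2612.10158, 2026.

## Appendix A. Detailed Analysis

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* By induction, $\rho_m$ is a pseudometric with values in $[0,1]$ that dominates the distances between representations.

For equality, suppose that $f_m$ is isometric from $\rho_m$ into $\ell_\infty$, as $f_0$ is. Give the next layer one coordinate for each ordered pair $(u,v)$, and let $\chi_m$ be the identity. Let $\beta$ be a 1-Lipschitz function for $\rho_m$ that maximizes $\nu_u(\beta)-\nu_v(\beta)$. In coordinate $(u,v)$, use
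$$a(z)=\|z-f_m(v)\|_\infty,\qquad b(z)=\min_w\big(\beta(w)+\|z-f_m(w)\|_\infty\big).$$
Both maps are 1-Lipschitz and computable by ReLU networks, and $b\circ f_m=\beta$. By Kantorovich duality, this coordinate differs at $u$ and $v$ by exactly $\rho_{m+1}(u,v)$. ∎

*Proof of Lemma 2.* Let $\xi_t(v)$ be the distance between the representations of $v$ in the two snapshots. Let $S$ be the set of nodes whose neighborhood changed, so $|S|\le2k$. Writing $P'$ for the lazy walk on $\mathcal G'$, we have
$$\xi_{t+1}\le P'\xi_t+\tfrac12\operatorname{diam}f_t(\mathcal G)\,\mathbf 1_S .$$
Sum against the degrees of $\mathcal G'$, which lie in $[1,\Delta]$ and form an invariant measure for $P'$. Then iterate and use $W_1\le\frac1n\sum_v\xi_m(v)$. ∎

### A.2 Properties of the Random Graph

Put $q=d-1$, $L=\log_qn$, $R=\lfloor L/2\rfloor$ and $\Lambda=\lfloor\log_q(n/24)\rfloor$. A *path* has no repeated node. Let $N_\ell(u,v)$ count non-backtracking walks of length $\ell$ from $u$ to $v$. The *rank* of a connected graph is its number of edges minus its number of nodes plus one.

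**Lemma 5.** *With high probability, the following hold.*

**(P1)** *All nontrivial eigenvalues of the normalized adjacency matrix $\mathbf A/d$ have modulus at most a constant $\lambda<1$. In particular, the edge expansion is bounded below. We write $\kappa=(1+\lambda)/2$.*

**(P2)** *For $j\in\{1,4\}$, every connected subgraph with at most $(j-0.1)L$ edges has rank at most $j$.*

**(P3)** *$N_\ell(u,v)\le C\max\{1,q^\ell n^{-0.6}\}$ for all $\ell,u,v$.*

**(P4)** *Let $s\le\sqrt n$, and let $(u_t)_{t\le s}$ and $(v_t)_{t\le s}$ be any trajectories of the lazy walk. Let $t_1\le\dots\le t_K$, and let $\gamma_i$ be a path of length at most $\Lambda$ from $u_{t_i}$ to $v_{t_i}$. Suppose each $\gamma_i$ has an edge used neither by $\gamma_1,\dots,\gamma_{i-1}$ nor by the trajectories up to time $t_i$. Then $K\le C(s+\log n)$.*

**(P5)** *For $\ell\in\{2R,2R+2\}$, let $\mu_\ell$ be the law of the endpoints of a uniform non-backtracking walk of length $\ell$. Every $w:V^2\to[0,\infty)$ satisfies*
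$$\mu_\ell(w)\le C_0\|w\|_2+n^{-1/2}\|w\|_\infty,$$
*where $C_0=C_0(d)\ge1$ and $\|\cdot\|_2$ refers to the uniform probability measure on $V^2$.*

*Proof.* Friedman (2008) proves that, for every $\varepsilon>0$, the nontrivial adjacency eigenvalues have modulus at most $2\sqrt q+\varepsilon$ with high probability. This gives (P1). For the rest we use a uniform pairing of $dn$ half-edges. It produces a simple graph with probability bounded below, so high-probability statements transfer (Wormald, 1999).

*(P2).* A counterexample contains a connected subgraph of rank $j+1$ and minimum degree at least two. With $e$ edges, there are $O(e^{3j})$ such graphs up to isomorphism. Each has $e-j$ nodes, all but $O(1)$ of degree two, so its expected number of copies is $O(q^en^{-j})$. Summing over $e\le(j-0.1)L$ gives $o(1)$.

*(P3).* Let $1\le\ell\le0.6L$. Add the walks counted by $N_\ell(u,v)$ one at a time, keeping those that add an edge. Each kept walk after the first raises the rank, because a non-backtracking walk cannot return from a pendant tree. Six kept walks would have rank at least five on at most $3.6L$ edges, contradicting (P2). Thus the union has at most $3L$ edges, and hence rank at most four.

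Only $u$ and $v$ can be leaves of this union. It therefore consists of $O(1)$ unbranched segments, and the walks have $O(1)$ possible edge sets. By (P2), each edge set has at most one cycle, so it supports at most three non-backtracking walks of given length and endpoints. For larger $\ell$, choose the first $\ell-\lfloor0.6L\rfloor$ steps freely.

*An estimate for (P4) and (P5).* Condition on the presence of a set $F$ of at most $n^{0.9}$ pairs. We claim that, for $1\le\ell\le2L$,
$$\mathbb E\,\#\{\text{paths of length $\ell$ from $u$ to $v$ not contained in }F\}\le3q^\ell/n.\tag{3}$$
Let $a_i$ count the non-backtracking walks from $v$ that take $i$ steps in $F$ and then select a half-edge outside $F$. These are mutually exclusive beginnings of a random non-backtracking walk, so $\sum_ia_i/(dq^i)\le1$.

Consider a path whose last edge outside $F$ is followed by $i$ edges. There are at most $a_i$ choices for its ending, and $dq^{\ell-i-1}$ sequences of half-edge choices for its first $\ell-i$ steps. Reveal the first $\ell-i-1$ steps. The next edge must be a specified unrevealed pair, which has probability at most $2/(dn)$. The total is at most $2dq^{\ell-1}/n$, proving (3).

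*(P4).* Summed over $\ell\le\Lambda$, the bound (3) is at most $1/4$. Fix $s$ and $K=\lceil C(s+\log n)\rceil$. There are $n^2(d+1)^{2s}$ choices of starting nodes and moves, and at most $2^{K+s}$ choices of times. Expose the trajectories and paths chronologically, applying (3) at each path. At most $2s+K\Lambda\le n^{0.9}$ pairs are involved. The expected number of configurations is at most $n^2(d+1)^{2s}2^{K+s}4^{-K}$, which is below $1/n$ for large $C$. Now sum over $s$.

*(P5).* The expected fraction of non-backtracking walks that are not paths is $O(L^2/n)$. So this fraction is at most $n^{-1/2}$ with high probability. Let $S_\ell(u,v)$ count paths. Conditioning on one path and applying (3) gives $\mathbb E\sum_{u,v}S_\ell(u,v)^2=O(n^2)$.

Put $Z=\sum_{u,v}\min\{S_\ell(u,v),n^{0.45}\}^2$. An edge lies in $O(n\log n)$ paths of length $\ell$, so switching two pairs changes $Z$ by at most $a=O(n^{1.45}\log n)$. For any such variable, Wormald (1999, Theorem 2.19) gives $\Pr(|Z-\mathbb EZ|\ge t)\le2\exp(-t^2/(dna^2))$. Hence $Z\le Cn^2$ with high probability. By (P3), the truncation has no effect. There are $\Theta(n^2)$ walks in total, so Cauchy–Schwarz finishes the proof. ∎

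From now on, the graph is fixed and satisfies (P1)–(P5), and $n$ is large.

### A.3 Proof of Theorem 2(a)

Let $H(u,v)$ be the infimum of $\mathbb E\tau$ over synchronous Markovian couplings. The kernel $Q=\frac12(I+\frac{\mathbf A}d\otimes\frac{\mathbf A}d)$ is one such coupling, and its nontrivial eigenvalues lie in $[0,\kappa]$. Hence $H$ is finite and $H\le1+QH$.

Let $\varepsilon=(4C_0)^{-2}$. Choose $M\ge0$ so that $\{H\le M\}$ has uniform measure at least $\varepsilon$ and $\{H<M\}$ has measure at most $\varepsilon$. The function $w=(H-M)_+$ satisfies $w\le1+Qw$ and vanishes on a set of measure at least $\varepsilon$. Therefore
$$(1-\kappa)\varepsilon\|w\|_2^2\le(1-\kappa)\operatorname{Var}w\le\langle w,(I-Q)w\rangle\le\|w\|_2,$$
and so $\|w\|_2\le C$. Also, $w\le t+Q^tw\le t+(1+n\kappa^t)\|w\|_2$ for every $t$, so $\|w\|_\infty\le C\log n$. By (P5), $\mu_{2R+2}(w)\le C_1$ for a constant $C_1$. It remains to bound $M$.

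Start the walkers at the ends of a non-backtracking walk $\omega$ of length $2R$. Whenever they move, with probability $1/d$ both step inward, shortening $\omega$ at both ends. Otherwise, each independently extends its end by a uniform non-backtracking step. This is a synchronous Markovian coupling. Stop when the half-length $r$ reaches $0$ or $R+1$.

The process $r$ has drift $(d-2)/(2d)\ge1/6$ and ends at most one above its start, so the expected duration is at most $6$. Since $q^{-r}$ is a martingale, the probability of reaching $0$ is
$$p_0=\frac{q-1}{q^{R+1}-1}\ge\frac1{2\sqrt n}.$$
Let $b(\omega)$ be the expectation of $w$ at the final pair, restricted to the event $r=R+1$. Then
$$H(\text{ends of }\omega)\le6+(1-p_0)M+b(\omega).$$

Take $\omega$ uniform. Shortening and extension both preserve uniformity given the sequence of lengths, so $\mathbb Eb\le\mu_{2R+2}(w)\le C_1$. Thus $b\le2C_1$ for at least half of all $\omega$. If $p_0M>6+2C_1$, it follows that $\mu_{2R}(H<M)\ge1/2$. But (P5) bounds this probability by $1/4+n^{-1/2}$. Hence $M\le C\sqrt n$, and $H\le M+w\le C\sqrt n$. ∎

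Restart the coupling every $C\sqrt n$ steps, and keep the walkers together once they meet. Markov's inequality and (2) give, for any features,
$$\max_{u,v\in\mathcal G}\rho_t(u,v)\le2e^{-ct/\sqrt n}.\tag{4}$$

### A.4 Proof of Theorem 2(b)

**Lemma 6 (Distant Walkers Stay Apart).** *There are constants $r_0,c_1>0$ such that every Markovian coupling started at distance at least $r_0$ has $\Pr(\tau\le c_1\sqrt n)\le1/2$.*

*Proof.* Fix nodes $u,z$ and $r\le L/2$. Consider the event that a lazy walk from $u$ is at $z$ at some time $t\le s$, and that its trajectory, with backtracks erased, then has length at least $r$. This event has probability at most
$$C(q^{-r}+s/n).\tag{5}$$
Indeed, the lifted walk on the $d$-regular tree ever hits a given node at distance $\ell$ with probability $q^{-\ell}$. By (P3), times up to $C\log n$ contribute at most $\sum_{r\le\ell\le C\log n}N_\ell(u,z)q^{-\ell}\le Cq^{-r}$. By (P1), each later time contributes at most $2/n$.

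Let $s=\lfloor c_1\sqrt n\rfloor$ with $c_1\le1$. We maintain a set of marked edges, initially empty. At each time $t\le s$, provided that neither walker has crossed an edge after it was marked, do the following:

> While an unmarked path of length at most $\Lambda$ joins $X_t$ to $Y_t$, choose a shortest one and mark a middle edge.

After each round, the distance along unmarked edges exceeds $\Lambda$. So the walkers cannot meet before one crosses a mark. Also, every path chosen after time $0$ has length at least $\Lambda-1$.

We count the marks by *reversing time*. A marked edge lies in no path chosen later, and neither walker uses it between its marking and the last round. Read backward from the last round, the trajectories and paths therefore satisfy (P4). Thus there are at most $C(s+\log n)$ marks, and at most $C\log n$ of them date from time $0$. At most two paths chosen at time $0$ have length at most $0.3L$, since three would have rank at least two on at most $0.9L$ edges.

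Suppose that the first mark crossed came from a path of length $\ell$. When it was placed, both its endpoints had unmarked distance at least $\ell/2-1$ from each walker. The crossing walker reached one of them along edges that were unmarked at that time. So we may apply (5), conditionally at the moment each mark is placed. Summing over the marks gives
$$\Pr(\tau\le s)\le C\Big(q^{-r_0/2}+n^{-0.15}\log n+\frac{s+\log n}{\sqrt n}\Big).$$
This is at most $1/2$ for large $r_0$ and small $c_1$. ∎

**Lemma 7 (Distinct Walkers Move Apart).** *There is $c_0>0$ such that, for each fixed $s\ge1$ and large $n$, every coupling started at $u\ne v$ has $\Pr(\operatorname{dist}(X_s,Y_s)\ge c_0s)\ge c_0$.*

*Proof.* We may assume that $\operatorname{dist}(u,v)\le3s$. By (P2), the ball of radius $10s$ around $u$ has at most one cycle. View it as a collection of trees rooted on that cycle, or as one tree rooted at $u$ if there is no cycle. Let $\mathcal D(z)$ consist of $z$ and its descendants. Interchanging $u$ and $v$ if needed, assume that $v\notin\mathcal D(u)$.

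Let $g$ be the depth below $u$ on $\mathcal D(u)$, and zero elsewhere. Under the lazy walk, $g$ has drift at least $1/6$ on $\mathcal D(u)$ and zero elsewhere. A walk from a non-root node $z$ stays in $\mathcal D(z)$ for $s$ steps with probability at least $1-1/q\ge1/2$. Hence $\mathbb Eg(X_t)$ is nondecreasing, and $\mathbb Eg(X_s)\ge s/(24d)$.

Within two steps that avoid $u$, a walk from $v$ can reach a non-root node $z$ with $u\notin\mathcal D(z)$. Either a child of $v$ works, or $v$ is on the cycle with $u$ below it, and a child of a cycle neighbor works. Thus $Y$ avoids $u$ up to time $s$ with probability at least $1/(8d^2)$. The strong Markov property gives
$$\mathbb Eg(Y_s)\le\Big(1-\frac1{8d^2}\Big)\mathbb Eg(X_s).$$
Finally, $\min\{s,\operatorname{dist}(X_s,Y_s)\}\ge g(X_s)-g(Y_s)$, and the right side has mean at least $s/(192d^3)$. Take $c_0=1/(384d^3)$. ∎

Apply Lemma 7 for the first $\lceil r_0/c_0\rceil$ steps, then Lemma 6, and then Lemma 7 for the last $\lceil r/c_0\rceil$ steps. For each fixed $r\ge1$, every Markovian coupling from distinct nodes satisfies
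$$\Pr(\operatorname{dist}(X_t,Y_t)\ge r)\ge c_2:=c_0^2/2\qquad\text{for }C(r)\le t\le c_1\sqrt n.\tag{6}$$
The constant $c_2$ does not depend on $r$. Theorem 2(b) follows by modifying a coupling so that the walkers stay together after meeting. ∎

### A.5 Proof of Lemma 3

Here probabilities refer to the features. Write $\bar\rho_t=\mathbb E\rho_t$.

*Fluctuations.* By (2), flipping $x_z$ changes $\rho_t(u,v)$ by at most $P^t(u,z)+P^t(v,z)$. The squares of these bounds sum to at most $4\sigma_t^2$, where $\sigma_t=\kappa^t+n^{-1/2}$. The Efron–Stein and McDiarmid inequalities give, for each pair,
$$\mathbb E|\rho_t-\bar\rho_t|\le\sigma_t,\qquad\Pr(\rho_t\le\bar\rho_t-a)\le e^{-a^2/(2\sigma_t^2)}.\tag{7}$$
Each value of $\mathcal Tg$ depends on at most $d^2+1$ values of $g$, with weights at most $1/2$. Hence $\bar\rho_{t+1}\ge\mathcal T\bar\rho_t-d^2\sigma_t$. Since $\mathcal T$ is monotone and commutes with adding constants,
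$$\bar\rho_t\ge\mathcal T^{t-t_1}\bar\rho_{t_1}-d^2\Big(\frac{\kappa^{t_1}}{1-\kappa}+\frac t{\sqrt n}\Big)\qquad(t\ge t_1).\tag{8}$$

*Initial separation.* Fix $j$ and suppose that $\operatorname{dist}(u,v)>2j$. If $\rho_j(u,v)=0$, then $\rho_i(u,v)=0$ for all $i\le j$. By (2), this forces $P^ix(u)=P^ix(v)$ for all $i\le j$.

Reveal the bits within distance $j$ of $v$, and then the spheres around $u$ in order. By (P2), the $i$-th sphere has $N\ge2^{i-1}$ nodes. They all have positive coefficients in the $i$-th equation and appear in no earlier one. Such a sum of fair bits takes a given value with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le N^{-1/2}$ (Erdős, 1945). Therefore
$$\Pr(\rho_j(u,v)=0)\le2^{-j(j-1)/4}.$$
Moreover, $\rho_j$ is a multiple of $(2d)^{-j}$, because optimal couplings of two neighborhoods can be taken to be matchings.

Choose an integer $a$ with $\kappa^a\le1/(4d)$, and put $t_1=aj$. From a pair at distance greater than $2t_1$, at most $(d+1)^{2aj}$ pairs are reachable in $t_1-j$ steps, and all are at distance greater than $2j$. For large $j$, with probability at least $1/2$, all of them have $\rho_j>0$. By (2),
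$$\bar\rho_{t_1}(u,v)\ge\tfrac12(2d)^{-j}\qquad\text{whenever }\operatorname{dist}(u,v)>2t_1.$$

*Persistence.* Combine this with (2), (6) and (8). For all $u\ne v$ and $C(j)\le t\le c_1\sqrt n$,
$$\bar\rho_t(u,v)\ge\frac{c_2}2(2d)^{-j}-\frac{d^2(4d)^{-j}}{1-\kappa}-\frac{d^2t}{\sqrt n}.$$
Fix $j$ large and then $c_*$ small. The right side is then at least a constant $2\delta>0$ for $t\le c_*\sqrt n$. For $t\ge t_0=\lceil C\log\log n\rceil$, we have $\sigma_t\le2/\log n$. A union bound in (7) over pairs and depths completes the proof. ∎

### A.6 Proof of Lemma 4

Both conclusions are trivial if $b\ge\varepsilon n$ for a fixed $\varepsilon>0$. So assume that $b<\varepsilon n$, with $\varepsilon$ small.

Each $y\in A$ has exactly $\deg(y)/d$ neighbors above each neighbor of $\psi(y)$. In particular, $\deg(y)/d$ is a positive integer. Put
$$A_u=A\cap\psi^{-1}(u),\qquad\mu(u)=\sum_{y\in A_u}\deg(y)/d.$$
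For $uv\in E$, let $a_{uv}$ count the edges between $A_u$ and $A_v$. Then $\mu(u)-a_{uv}$ counts the edges from $A_u$ to $\psi^{-1}(v)\setminus A$. Hence
$$\sum_{uv\in E}|\mu(u)-\mu(v)|\le\sum_u\sum_{v\sim u}(\mu(u)-a_{uv})=b.$$
Applying expansion to the level sets of $\mu$ gives $\sum_u|\mu(u)-J|\le b/h$, where $J$ is an integer median of $\mu$. Call $uv\in E$ *clean* if $\mu(u)=\mu(v)=a_{uv}=J$. All but $Cb$ edges are clean.

We have $J\ge1$, since $\sum_u\mu(u)\ge n/2$. Suppose that $J\ge2$. As $\mathcal G'$ is simple, each clean edge has $|A_u||A_v|\ge2$, and thus $|A_u|+|A_v|\ge3$. Summing over edges gives $dn\ge3(dn/2-Cb)$, which is false for small $\varepsilon$. So $J=1$.

Consequently, for all but $b/h$ nodes $u$, the set $A_u$ is a single node of degree $d$. This gives $n-|A|\le b/h$ and $|E'|\le|E|+Cb$. Extend this correspondence to a bijection. It preserves every clean edge, so $k^*\le Cb$. ∎

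### A.7 Proofs of Theorem 1 and Corollary 1

*Upper bound.* Combine Lemmas 1 and 2 with (4) and $D_m\le1$.

*An energy inequality.* For a node $y$ of $\mathcal G'$, let $e_t(y)=\min_{u\in\mathcal G}\rho_t(u,y)\in[0,1]$. Definition 2 gives $e_{t+1}\ge P'e_t$. Let $\pi$ be the degree-proportional distribution on $\mathcal G'$, so that $1/(\Delta n)\le\pi(y)\le\Delta/n$. Then $\pi(e_t)$ is nondecreasing, and $D_t\ge\pi(e_t)/\Delta$. In $L^2(\pi)$, define
$$\mathcal E(g)=\langle g,(I-P')g\rangle=\frac1{4|E'|}\sum_{yz\in E'}(g(y)-g(z))^2.$$
Since $0\le P'\le I$ as an operator and $0\le P'e_t\le e_{t+1}\le1$ pointwise,
$$\mathcal E(e_t)\le\|e_t\|^2-\|P'e_t\|^2\le\|e_t\|^2-\|e_{t+1}\|^2+2\pi(e_{t+1})-2\pi(e_t).$$
Sum over $t<s$, and use $\|e_0\|^2\le\pi(e_0)$ and $\mathcal E(e_s)\le\|e_s\|^2$. This yields
$$\sum_{t\le s}\mathcal E(e_t)\le2\pi(e_s).\tag{9}$$

*Lower bound.* Let $m\ge2t_0$, $s=\min\{m,\lfloor c_*\sqrt n\rfloor\}$ and $\eta=\delta/(4d\Delta)$. If $\pi(e_s)>\eta/(4\Delta)$, then $D_m\ge c$ and we are done. Otherwise, for every $t\le s$, at least $n/2$ nodes have $e_t\le\eta/2$.

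Fix $t_0<t\le s$, and let $\psi(y)$ attain the minimum in $e_{t-1}(y)$. Suppose that $e_t(y)<\eta$, with the minimum attained at $u$. Then $\rho_{t-1}(u,y)<2\eta$, so $\rho_{t-1}(u,\psi(y))<4\eta<\delta$. Lemma 3 gives $\psi(y)=u$.

There is also a coupling $(u',y')$ of $\nu_u$ and $\nu_y$ with $\mathbb E\rho_{t-1}(u',y')<2\eta$. Since $\rho_{t-1}(u',\psi(y'))\le2\rho_{t-1}(u',y')$, Lemma 3 gives
$$\Pr(u'\ne\psi(y'))<\frac{4\eta}\delta=\frac1{d\Delta}.$$
The masses of $\nu_u$ and $\psi\nu_y$ are multiples of $1/(d\deg y)$, so these distributions are equal. Thus Lemma 4 applies to $\{e_t\le\theta\}$ for every $\theta\in(\eta/2,\eta)$.

Let $g=\min\{(e_t-\eta/2)_+,\eta/2\}$. By the first conclusion of Lemma 4, each set $\{g>\theta\}$ with $\theta>0$ has size at most $C$ times its edge boundary. Integrating against $2\theta\,d\theta$ and using Cauchy–Schwarz,
$$\sum_yg(y)^2\le C\sum_{yz\in E'}|g(y)^2-g(z)^2|\le C\big(n\mathcal E(e_t)\big)^{1/2}\Big(\sum_yg(y)^2\Big)^{1/2}.$$
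By the second conclusion, $\{e_t>3\eta/4\}$ has at least $ck^*$ boundary edges, and hence at least $ck^*/\Delta$ nodes. Therefore
$$n\mathcal E(e_t)\ge c\sum_yg(y)^2\ge ck^*.$$
This holds for at least $s/2$ values of $t$. By (9), $D_m\ge\pi(e_s)/\Delta\ge ck^*s/n$, as required.

*The limit.* On each component of $\mathcal G'$, the $\pi$-mean of $e_t$ is nondecreasing, and (9) gives $\mathcal E(e_t)\to0$. So $e_t$ converges to a constant on each component. By (4), $\rho_t(u,y)-e_t(y)\to0$ for all $u$ in $\mathcal G$ and $y$ in $\mathcal G'$. Thus $D_t$ converges, and by Lemma 1 its limit is the maximal $d_{\rm GSD}$ for $p=1$. If $\mathcal G'$ is connected, all the distances $\rho_t(u,y)$ have the same limit, so the value does not depend on $p$. ∎

*Proof of Corollary 1.* Every snapshot contains $\mathcal G$, so it is connected and not bipartite. Two synchronous walks that choose their moves independently therefore meet almost surely, and the $\rho_m$-diameter of each snapshot tends to zero. The least $\rho_m$-distance between two snapshots is nondecreasing in $m$. Hence all distances between their nodes have a common limit $D_\infty$.

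This limit is a pseudometric on the snapshots. By Lemma 1, one encoder attains it for all pairs and all $p$. Theorem 1 places every snapshot within $C\min\{1,K/\sqrt n\}$ of $\mathcal G$, which gives the upper bound. It also places one of the two final snapshots at distance at least $c\min\{1,K/\sqrt n\}$ from $\mathcal G$. The triangle inequality along at most $T$ steps gives the lower bound. ∎
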